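\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{frontmatter}

\title{The inertia of symmetrized Toeplitz matrices on convex lattice polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reversing the rows of a real Toeplitz matrix gives a symmetric Hankel matrix. For a fixed generating function, the limiting eigenvalue distribution of these matrices is symmetric about zero. We study how far this symmetry can fail for two-level matrices with arbitrary real entries, indexed by the $N$ lattice points of a convex lattice polygon with $m$ vertices. We prove that, at any fixed accuracy relative to the norm and for every $\varepsilon>0$, the counting functions of the positive and negative eigenvalues agree up to $O(mN^{\varepsilon})$, uniformly in the polygon. For centrally symmetric polygons and a fixed bound $\kappa\ge3$ on the condition number, the largest difference between the numbers of positive and negative eigenvalues lies between $m$ and $O(mN^{\varepsilon})$. For the lattice points of a disc centred at the origin it is therefore $N^{1/3+o(1)}$, and no convex planar index set has a larger exponent.
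\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep inertia \sep lattice polygons
\MSC 15B05 \sep 15A18 \sep 47B35 \sep 52B20
\end{keyword}

\end{frontmatter}

\section{Introduction}

A real Toeplitz matrix $T_n$ becomes symmetric after multiplication by the anti-identity $Y_n$. Pestana and Wathen \cite{PW} used this to solve nonsymmetric Toeplitz systems by MINRES. The price is indefiniteness. Let $n^{+}$ and $n^{-}$ count positive and negative eigenvalues. Hon, Mursaleen and Serra-Capizzano \cite{HMS} proved that
\[
|n^{+}(Y_nT_n[f])-n^{-}(Y_nT_n[f])|=o(n)
\]
if $f\in L^1$ has real Fourier coefficients and is nonzero almost everywhere. They obtained $O(1)$ for trigonometric polynomials, and noticed that a positive semidefinite contribution from the corners of the matrix can tilt the count. The limiting distribution $\pm|f|$ was established in \cite{FFHMS,MP1}. It was extended to multilevel matrices in \cite{MP2,FFS}, and individual eigenvalues were studied in \cite{BEG}. These results on symmetrized matrices concern a fixed generating function and an interval or a box of indices. For infinite Hankel matrices, related symmetry principles are due to Megretskii, Peller and Treil \cite{MPT} and to Pushnitski and Yafaev \cite{PY}.

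The same symmetrization applies to a convolution on any centrally symmetric set of indices, such as a disc. One may then ask how large the imbalance can be when the entries are arbitrary, and which feature of the index set is responsible for it. Generating functions are of limited help here. In the continuous setting, a bounded Hankel operator on a disc need not have a bounded symbol \cite{BrP}, and the same is true on every convex domain with infinitely many extreme points \cite{Ba}.

We answer this question for convex sets in the plane, up to a factor $N^\varepsilon$. Suppose that the index set consists of the $N$ lattice points of a convex lattice polygon with $m$ vertices. We show that, at a fixed accuracy relative to the norm, the spectrum of every real Hankel matrix on this set is symmetric up to $O(mN^\varepsilon)$ eigenvalues (Theorem \ref{thm:main}). If the polygon is centrally symmetric and $\kappa\ge3$, it follows that
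\[
m\ \le\ \max|n^{+}(YT)-n^{-}(YT)|\ \le\ C(\varepsilon,\kappa)\,mN^{\varepsilon},
\]
where the maximum is over the real Toeplitz matrices $T$ with condition number at most $\kappa$. Thus the worst imbalance is governed by the number of vertices, and not by the length of the boundary. On a disc of radius $\varrho$ centred at the origin it is $\varrho^{2/3+o(1)}$. The lower bound is a short example, and the work lies in the upper bound.

As in \cite{PY}, the source of the symmetry is that a Hankel matrix exchanges the frequencies $\xi$ and $-\xi$. Near the boundary only the tangential frequency retains this property. We follow it through finitely many scales and show that each edge causes $O(N^\varepsilon)$ exceptions. The symmetries found at the different scales are then glued in a $C^*$-algebra of matrix sequences, of the kind used in \cite{HRS}.

\section{Preliminaries on Toeplitz and Hankel matrices}

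A \emph{convex lattice polygon} $\Omega$ is the convex hull of finitely many points of $\Z^2$, not all collinear. We write $\Lambda=\Omega\cap\Z^2$, $N=\#\Lambda$, and $m$ for the number of vertices. For $B\subset\R^2$, $\#B$ is the number of lattice points in $B$. Toeplitz and Hankel matrices on $\Lambda$ are the matrices
\[
T=[a(x-y)]_{x,y\in\Lambda},\qquad H=[h(x+y)]_{x,y\in\Lambda}.
\]
We put $h=0$ outside $\Lambda+\Lambda$. If $\Omega=c-\Omega$, let $Y$ be the permutation matrix of $x\mapsto c-x$. It is the anti-identity in the lexicographic order, and $T\mapsto YT$ is a bijection from Toeplitz to Hankel matrices.

We may apply any affine automorphism of $\Z^2$. Since $\Omega$ contains a lattice triangle of area $1/2$, we may assume that it contains $(0,0)$, $(1,0)$ and $(0,1)$. Its area is at most $N$ by Pick's formula, so $\Omega\subset[-2N,2N]^2$. Hence
\[
\operatorname{diam}\Omega\le n,\qquad n:=6N.
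\]
A line through two points of $\Lambda$ is then at distance at least $1/n$ from every lattice point off it. Two nonparallel such lines make an angle of at least $n^{-2}$. The \emph{depth} of a point is its distance to the complement of $\Omega$. It is a concave function on $\Omega$.

Constants $C$ never depend on $\Omega$ or $H$. We write $\alpha\lessapprox\beta$ for $\alpha\le C(\log n)^C\beta$. The spectral and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$. The following facts are classical; see \cite{Hu}, \cite{BHW} and \cite{KP}, respectively.

\begin{lemma}\label{lem:classical}
The following statements hold.
\begin{enumerate}
\item There is $w_0\ge1$ with this property: if every $w\in\Z^2\setminus\{0\}$ satisfies $\max_B w\cdot x-\min_B w\cdot x>w_0$ on a planar convex body $B$, then $B$ has a lattice point in its interior.
\item Let $B=-B$ be a planar convex body with successive minima $1/L_1,1/L_2$. There are linearly independent $v_1,v_2\in\Z^2$ with $L_\nu v_\nu\in B$, and $\#B\le C\max(1,L_1)\max(1,L_2)$. A translate of $B/2$ contains at most $\#B$ lattice points, and so $\#(2B)\le C\,\#B$.
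\item Multiplying the entries of a matrix indexed by $\Lambda$ by $\ind_Q(x+y)$, where $Q$ is a half-plane, is a block triangular truncation. It increases the norm by a factor of at most $C\log N$.
\end{enumerate}
\end{lemma}

In the rest of this section $H$ is a Hankel matrix on $\Lambda$ with $\|H\|\le1$. Define
\[
\Omega^-=\Big\{z:\ w\cdot z\ge 1+\min_{x\in\Omega}w\cdot x\ \text{ for all }w\in\Z^2\setminus\{0\}\Big\}.
\]
This convex set may be empty, and its points have depth at least $1/n$. Put $h^\circ=h\ind_{2\Omega^-}$ and $H^\circ=[h^\circ(x+y)]_{x,y\in\Lambda}$. The next lemma is our substitute for a bounded generating function. Decompositions of Hankel kernels adapted to the boundary appear in the continuous setting in \cite{BaP}.

\begin{lemma}\label{lem:symbol}
If $Q\subset2\Omega$ is an intersection of a bounded number of open or closed half-planes, then
\[
\sup_{\xi}\Big|\sum_{s\in Q\cap\Z^2}h^\circ(s)e^{\mathbf{i}s\cdot\xi}\Big|\lessapprox1.
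\]
\end{lemma}

\begin{proof}
Replacing $h(s)$ by $h(s)e^{\mathbf{i}s\cdot\xi}$ does not change $\|H\|$, so we allow complex $h$ and take $\xi=0$. Note that $|h|\le1$.

Let $Q'$ be an intersection of a bounded number of half-planes. Suppose that nonempty sets $U,W\subset\Lambda$ satisfy $(Q'\cap\Z^2)-U\subset W$ and $\#W\le C\#U$. Lemma \ref{lem:classical}(3) gives
\begin{equation}\label{eq:test}
\Big|\sum_{s\in Q'\cap\Z^2}h(s)\Big|=\frac1{\#U}\Big|\sum_{x\in U,\,y\in W}\ind_{Q'}(x+y)h(x+y)\Big|\lessapprox1.
\end{equation}

First let $Q$ be a segment of a line $w\cdot s=c$, with $w$ primitive and $c\in\Z$. After shortening it we may assume $\emptyset\ne Q\subset2\Omega^-$. Consider the sections of $\Omega$ at the levels $w\cdot x=j$ and $w\cdot x=j'$, where $j=\lfloor c/2\rfloor$ and $j'=c-j$. Let $b,b'$ be their lengths in units of the lattice spacing. By the definition of $\Omega^-$, the sections at $j-1$ and $j'+1$ are nonempty. Concavity of the length gives $b'/2\le b\le2b'$. No vertex lies strictly between the levels $j$ and $j'$, so the section of $2\Omega$ at $c$ is the sum of the two sections.

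Identify the three sections with $[0,b]$, $[0,b']$ and $[0,b+b']$. Apart from $O(1)$ lattice points, the last one is covered by $O(\log n)$ disjoint intervals, each of some length $l\ge1$ and at distance at least $10l$ from the ends. Let $z$ be the midpoint of such an interval. Take for $U$ the lattice points within $l$ of $zb/(b+b')$ in the first section, and for $W$ those within $2l$ of $zb'/(b+b')$ in the second. Both centres are at least $10l/3$ from the ends of their sections. Thus \eqref{eq:test} applies to the part of $Q$ in this interval, which proves the lemma for segments.

In general, let $d_1,d_2,\dots$ be the distances to the lines containing the sides of $Q$. Cut $Q$ along the lines $d_i=n^{-2}(11/10)^l$, $l\ge0$. This gives $\lessapprox1$ convex pieces $Q'$. If a piece has area less than $1/2$, its lattice points are collinear. This includes every piece on which some $d_i\le n^{-2}$. If $w\cdot s$ varies by at most $2w_0$ on a piece for some $w\in\Z^2\setminus\{0\}$, its lattice points lie on $O(1)$ lines. Both kinds of pieces are covered by the first case.

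For any other piece, let $B$ be the closure of $Q'-Q'$. By construction $z+10B\subset2\Omega$ for all $z\in Q'$. Every nonzero integer functional varies by more than $2$ on $Q'$, so this inclusion gives $Q'\subset2\Omega^-$. By Lemma \ref{lem:classical}(1) there is a lattice point $x_0\in Q'/2$. Now \eqref{eq:test} applies with $U=(x_0+B)\cap\Z^2$ and $W=(x_0+2B)\cap\Z^2$.
\end{proof}

We extend matrices on $\Lambda$ by zero to operators on $\ell^2=\ell^2(\Z^2)$. We also use vector-valued sequences, and we identify a function with the operator of multiplication by its restriction to $\Z^2$. Let $(S_vF)(x)=F(x-v)$. An operator $A$ is a \emph{convolution} if $S_vA=AS_v$ for all $v\in\Z^2$, and a \emph{flipped convolution} if $S_vA=AS_{-v}$ for all $v$.

\begin{definition}
Let $\delta>0$ and let $u$ be a unit vector. A \emph{$(u,\delta)$-cutoff} is a smooth matrix-valued function $\psi$ on $\R^2$ such that, for $|\alpha|\le4$, the function $\delta^{|\alpha|}\partial^\alpha\psi$ is bounded by $C$ and has total variation at most $C$ on every line parallel to $u$. Both bounds refer to the spectral norm.

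An operator is \emph{$\delta$-regular} if, for every $u$, it is a sum of $\lessapprox1$ products of at most $C$ factors, where each factor is a $(u,\delta)$-cutoff, or a convolution or flipped convolution of norm $\lessapprox1$.
\end{definition}

Regular operators have norm $\lessapprox1$. Sums and products of boundedly many of them are regular.

\begin{lemma}\label{lem:factor}
Let $n^{-4}\le\delta\le n$ and let $u$ be a unit vector. There is an operator $\widetilde H=\sum_l\Sigma_l^*A_l\Sigma_l$, with $O(\log n)$ terms, such that:
\begin{enumerate}
\item each $A_l$ is a flipped convolution of norm $\lessapprox1$;
\item each $\Sigma_l$ is a $(u,\delta)$-cutoff which is constant on lines parallel to $u$;
\item $\widetilde H(x,y)=h^\circ(x+y)$ for all $x,y\in\Lambda$ such that either $(x+y)/2$ has depth at least $\delta$ or $h^\circ(x+y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau(x)=x\cdot u^\perp$. For a half-open dyadic interval $J\subset\R$, let $\widehat J$ be its parent, and let $3J$ be its concentric triple. Let $Q_J$ be the convex hull of the sections of $\Omega$ at the two levels of $\tau$ given by the endpoints of $3J$. If one of these sections is empty, put $Q_J=\emptyset$. Since $3J\subset3\widehat J$, we have $Q_{\widehat J}\cap\tau^{-1}(J)\subset Q_J$. For $\delta/4<|J|\le n$ define
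\[
h_J(s)=h^\circ(s)\,\ind_J(\tau(s/2))\,\big(\ind_{Q_J}-\ind_{Q_{\widehat J}}\big)(s/2).
\]
By Lemma \ref{lem:symbol}, $[h_J(x+y)]_{x,y\in\Z^2}$ is a flipped convolution of norm $\lessapprox1$.

A point $z$ of depth at least $\delta$ lies in $Q_J$ if $\tau(z)\in J$ and $|J|\le\delta/2$. Also $Q_J=\emptyset$ if $|J|>n$. Hence $\sum_Jh_J(s)$ telescopes to $h^\circ(s)$ when $s/2$ has depth at least $\delta$. If $h^\circ(s)=0$, all terms vanish.

Suppose that $x,y\in\Lambda$ and $h_J(x+y)\neq0$. The midpoint of $x$ and $y$ is not in $Q_{\widehat J}$, so the segment $[x,y]$ does not reach both end levels of $3\widehat J$. Therefore $\tau(x),\tau(y)\in9J$. Take affine copies $\sigma_J$ of one smooth function, equal to $1$ on $9J$ and supported in $11J$. Let $\Sigma_l$ be the column of the functions $\sigma_J\circ\tau$ with $|J|=2^l$ and $h_J\ne0$. Let $A_l$ be the direct sum of the corresponding flipped convolutions. These operators have the three properties.
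\end{proof}

The next lemma says that a regular operator cannot concentrate data spread along a line onto a set which has few points in each parallel strip. Its proof is a device of Rademacher--Menshov type.

\begin{lemma}\label{lem:spread}
Let $B$ be $\delta$-regular, and let $Z$ be a set of at most $n^C$ lattice points within distance $\delta$ of a line. For every vector $F$ and every $\Delta\subset\Z^2$,
\[
\sum_{y\in Z}\|\ind_\Delta BS_yF\|^2\lessapprox\|F\|^2\max_{s\in\Z^2,\,\pm}\#\big(\Delta\cap(s\pm Z)\big).
\]
\end{lemma}

\begin{proof}
Let $u$ be the direction of the line. We may assume that $B$ is one of the products associated with $u$. Write the points of $Z$ as $y_j=g_j+\delta z_j$, $1\le j\le M$, where $|z_j|\le1$ and the points $g_j$ lie on the line in order. Fix a smooth $\zeta$ supported in $(-\pi,\pi)^2$ and equal to $1$ on the unit disc. For a $(u,\delta)$-cutoff $\psi$, expand
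\[
(j,z)\longmapsto\zeta(z)\,\psi\big(x\pm(g_j+\delta z)\big)
\]
in a Fourier series on $(\Z/M\Z)\times(\R/2\pi\Z)^2$. Sum by parts in $j$ and integrate by parts in $z$. The coefficient with frequency $(l,l')$, $|l|\le M/2$, is then bounded by $C(1+|l|)^{-1}(1+|l'|)^{-3}$, uniformly in $x$. Hence
\[
\psi(x\pm y)=\sum_\iota\beta_\iota(y)\psi_\iota(x)\quad(y\in Z),\qquad|\beta_\iota|=1,\qquad\sum_\iota\sup_x\|\psi_\iota(x)\|\lessapprox1.
\]
Move $S_y$ to the left through the factors of $B$, using $\psi S_{\pm y}=S_{\pm y}\psi(\cdot\pm y)$. We obtain
\[
BS_yF=S_{\pm y}\sum_\iota\beta'_\iota(y)F_\iota,\qquad|\beta'_\iota|=1,\qquad\sum_\iota\|F_\iota\|\lessapprox\|F\|,
\]
where the sign and the vectors $F_\iota$ do not depend on $y$. Finally,
\[
\sum_{y\in Z}\|\ind_\Delta S_{\pm y}F_\iota\|^2=\sum_s|F_\iota(s)|^2\,\#\big(\Delta\cap(s\pm Z)\big),
\]
and Minkowski's inequality completes the proof.
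\end{proof}

\section{Preliminaries on matrix analysis}

For a self-adjoint operator $X$ of finite rank and $t\ge0$, let $n^{\pm}(X,t)$ be the number of eigenvalues $\lambda$ with $\pm\lambda>t$. Thus $n^\pm(X)=n^\pm(X,0)$.

Fix Hilbert spaces $\mathcal H_k$ and numbers $r_k\ge1$. We use the splitting into small norm and small rank which underlies approximating classes of sequences \cite{GS}, with the rank measured against $r_k$.

\begin{definition}
A bounded sequence of operators $X_k$ on $\mathcal H_k$ is \emph{negligible} if for every $\eta>0$ there is $C$ such that, for all large $k$,
\[
X_k=X_k'+X_k'',\qquad\|X_k'\|\le\eta,\qquad\operatorname{rank}X_k''\le Cr_k.
\]
\end{definition}

A bounded sequence is negligible if it is a sum of terms with norm $o(1)$, with rank $O(r_k)$, or with squared Hilbert--Schmidt norm $O(r_k)$. The negligible sequences form a closed ideal in the $C^*$-algebra of bounded sequences. Let $\mathcal Q$ be the quotient.

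Suppose that we are given two families of bounded sequences, each closed under adjoints, called the \emph{even letters} and the \emph{odd letters}. A \emph{word} is a finite product of letters. It is odd if it contains an odd number of odd letters, and even otherwise. Let $\A\subset\mathcal Q\oplus\mathcal Q$ be the unital $C^*$-algebra generated by $(X,X)$ for the even letters and $(X,-X)$ for the odd letters. Exchanging the two coordinates gives a grading $\A=\A_0\oplus\A_1$, where $\A_0$ and $\A_1$ are the closed spans of the even and the odd words. We denote an even or odd element by a sequence representing its first coordinate. It is zero exactly when that sequence is negligible.

\begin{definition}
Let $\K\subset\A$ be a closed ideal generated by even elements. An even element $b\ge0$ is \emph{neutral modulo $\K$} if $b\A_1b\subset\K$.
\end{definition}

The next lemma glues local symmetries. It uses quasicentral approximate units \cite{Ar}, in the way that Rokhlin towers are glued across extensions in \cite{HP}.

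\begin{lemma}\label{lem:glue}
Let $b_1,\dots,b_p$ be even positive elements, and let $\K_j$ be the closed ideal generated by $b_1,\dots,b_j$, with $\K_0=0$. Suppose that $b_j$ is neutral modulo $\K_{j-1}$ for each $j$, and that $\A_1\subset\K_p$. Let $X\in\A_1$ be represented by self-adjoint operators $X_k$ of finite rank. Then for every $\eta>0$ there is $C$ such that, for all large $k$ and all $t\ge0$,
\[
n^+(X_k,t+\eta)\le n^-(X_k,t)+Cr_k.
\]
\end{lemma}

\begin{proof}
The unit is neutral modulo $\K_p$. After appending it we may assume $\K_p=\A$. We claim that there are even self-adjoint $\phi_1,\dots,\phi_p$ for which
\begin{equation}\label{eq:three}
\phi_iX+X\phi_i,\qquad\phi_i\phi_j-\phi_j\phi_i,\qquad1-\sum_i\phi_i^2
\end{equation}
have arbitrarily small norms. We prove this for all graded unital $C^*$-algebras by induction on $p$. If $p=0$, the algebra is zero.

Let $b=b_1$, so that $b\A_1b=0$. Let $\mathcal I^+$ and $\mathcal I^-$ be the closed spans of $\A_0b\A_0$ and $\A_1b\A_1$. They are ideals of $\A_0$ with $\mathcal I^+\mathcal I^-=0$, and their sum is $\K_1\cap\A_0$. By \cite{Ar}, $\K_1$ has an approximate unit $0\le e\le1$ which asymptotically commutes with every element of $\A$. Averaging over the grading, we may take it even. Write $e=e^++e^-$ with $e^\pm\in\mathcal I^\pm$, and put $\phi_1=e^+-e^-$. Then $\phi_1^2=e^2$.

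For even $a$, put $\alpha=e^+a-ae^+$ and $\beta=e^-a-ae^-$. For odd $a$, put $\alpha=e^+a-ae^-$ and $\beta=e^-a-ae^+$. In both cases $\alpha$ is in the closed span of $\A_0b\A$ and $\beta$ is in that of $\A_1b\A$. Thus $\alpha^*\beta=0$, and
\[
\|\alpha-\beta\|=\|\alpha+\beta\|=\|ea-ae\|\to0.
\]
So $\phi_1$ asymptotically commutes with even elements and anticommutes with odd ones.

Apply the induction hypothesis in $\A/\K_1$, and lift the resulting elements to even self-adjoint $\widetilde\phi_2,\dots,\widetilde\phi_p$. Put $c=(1-e^2)^{1/4}$ and $\phi_i=c\widetilde\phi_ic$ for $i\ge2$. The element $c$ is asymptotically central, and $\limsup\|ca\|\le\|a+\K_1\|$ for every $a\in\A$. Moreover,
\[
1-\sum_{i\ge1}\phi_i^2=c^4\Big(1-\sum_{i\ge2}\widetilde\phi_i^{\,2}\Big)+o(1).
\]
Taking $e$ far enough along the approximate unit proves the claim.

Choose anticommuting Hermitian unitary matrices $\gamma_1,\dots,\gamma_p$, of some order $q$. Put $D=\sum_i\phi_i\otimes\gamma_i$ and $\widehat X=X\otimes I_q$. By \eqref{eq:three}, both $D^2-1$ and $D\widehat X+\widehat XD$ can be made arbitrarily small. After rescaling, $\|D\|\le1$ and $\|\widehat X+D\widehat XD\|<\eta$. Lift $D$ to self-adjoint contractions $D_k$. For large $k$,
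\[
\widehat X_k=-D_k\widehat X_kD_k+X_k'+X_k'',\qquad\|X'_k\|\le\eta,\qquad\operatorname{rank}X_k''\le Cr_k.
\]
Let $F\neq0$ lie in $\ker X_k''$ and in the spectral subspace of $\widehat X_k$ for $(t+\eta,\infty)$. Then
\[
-\langle\widehat X_kD_kF,D_kF\rangle>t\|F\|^2\ge t\|D_kF\|^2.
\]
Hence $D_k$ is injective on this intersection. The min--max principle gives $q\,n^+(X_k,t+\eta)-Cr_k\le q\,n^-(X_k,t)$.
\end{proof}

\section{Main results}

Theorem \ref{thm:main} compares the positive and negative spectrum at every level. Its consequence for the inertia follows the proof.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a convex lattice polygon with $m$ vertices, let $\Lambda=\Omega\cap\Z^2$, and let $N=\#\Lambda$.
\begin{enumerate}
\item There is a real Hankel matrix on $\Lambda$ which is an orthogonal projection of rank $m$. If $\Omega$ is centrally symmetric, there is a real Toeplitz matrix $T$ on $\Lambda$ with condition number $3$ and $n^+(YT)-n^-(YT)\ge m$.
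\item For all $\varepsilon,\eta>0$ there is a constant $C(\varepsilon,\eta)$, independent of $\Omega$, such that every real Hankel matrix $H$ on $\Lambda$ with $\|H\|\le1$ satisfies
\[
n^{\pm}(H,t+\eta)\le n^{\mp}(H,t)+C(\varepsilon,\eta)\,mN^{\varepsilon}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of the first part.} If $v$ is a vertex and $x,y\in\Lambda$ satisfy $x+y=2v$, then $x=y=v$. Hence the coordinate projection $\Gamma$ onto the vertices is a Hankel matrix. In the symmetric case, $Y$ exchanges the vertices in pairs. Let $T=Y(Y+2\Gamma)$. On the range of $\Gamma$, the matrix $YT=Y+2\Gamma$ has the eigenvalues $1$ and $3$. On the orthogonal complement it equals $Y$. Its condition number is therefore $3$, and
\begin{equation}\label{eq:example}
n^+(YT)-n^-(YT)=m+\operatorname{tr}Y\in\{m,m+1\}.
\end{equation}

\medskip\noindent
\textbf{Proof of the second part.} We may assume $\varepsilon<1$. Since $H$ can be replaced by $-H$, it suffices to treat the upper signs. If no constant exists, there are $\Omega_k,H_k,t_k$ with
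\begin{equation}\label{eq:contra}
n^+(H_k,t_k+\eta)-n^-(H_k,t_k)\ge k\,m_kN_k^\varepsilon.
\end{equation}
In particular $N_k\to\infty$. We omit the index $k$, take $k$ large, and put
\[
R=n^{\varepsilon/16},\qquad r=mR^{16},\qquad\delta_i=n^{-3}R^{i-1}\quad(0\le i\le i_*),
\]
where $i_*$ is the least index with $\delta_{i_*}\ge n$. It depends only on $\varepsilon$. We will contradict \eqref{eq:contra} by Lemma \ref{lem:glue}. From now on constants may depend on $\varepsilon$ and on the word under consideration.

\medskip\noindent
\emph{Step 1: the outermost lattice lines.}
For an edge $e$, let $\ell_e$ be the affine function with primitive integer gradient which vanishes on $e$ and is nonnegative on $\Omega$. Call the sets $\Lambda\cap\{\ell_e=0\}$ and $\Lambda\cap\{\ell_e=1\}$ \emph{strings}. Remove two points from each end of every string, and remove the whole string if it has fewer than six points. Let $V$ be the set of removed points. It contains the vertices, and $\#V\le10m$. Let $\Theta_1$ be the set of segments spanned by what remains of the strings.

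If $x$ remains in a string with primitive direction $g$, then $x\pm2g\in\Lambda$. So $\ell_e(x)\ge2$ for every edge $e$ not parallel to $g$, and $x$ lies on no other string.

Let $G$ be obtained from $H-H^\circ$ by setting the rows and columns indexed by $V$ to zero. Suppose that $x,y\in\Lambda\setminus V$ and $x+y\notin2\Omega^-$. Then $w\cdot(x+y)\le1+2\min_{z\in\Omega}w\cdot z$ for some $w\in\Z^2\setminus\{0\}$. One of the points $x,y$ attains the minimum and is not a vertex, so $w$ is an inner normal of an edge $e$. Thus $\ell_e(x)+\ell_e(y)\le1$. Conversely, this inequality implies $x+y\notin2\Omega^-$.

It follows that $G$ consists of certain full blocks of $H$, indexed by pairs of parallel segments of $\Theta_1$. At most four segments have a given direction, so $\|G\|\le4$. The matrix $H'=H-G$ satisfies
\begin{equation}\label{eq:Hprime}
\|H'\|\le5,\qquad\operatorname{rank}(H'-H^\circ)\le20m.
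\end{equation}

\medskip\noindent
\emph{Step 2: boundary layers and letters.}
Let $2\le i\le i_*$. Consider the sets of at least three vertices such that each boundary arc between consecutive chosen vertices lies within $\delta_i$ of its chord. Take a minimal such set, and let $\Theta_i$ be its set of chords. For $1\le i\le i_*$ we have $\#\Theta_i\le2m$, and
\begin{equation}\label{eq:strip}
\text{a strip of width }O(\delta_i)\text{ meets }O(1)\text{ segments of }\Theta_i.
\end{equation}

To prove \eqref{eq:strip} for $i\ge2$, we may assume that there are more than three chords. By minimality, the union of two consecutive arcs has a point farther than $\delta_i$ from the segment joining its ends. Take coordinates along and across the strip, and split $\partial\Omega$ into four pieces on which both are monotone. If two consecutive arcs lie in one piece, the transversal coordinate must vary by more than $\delta_i$ on their union. So a strip of width $O(\delta_i)$ meets $O(1)$ arcs. Each chord lies within $\delta_i$ of its arc, and \eqref{eq:strip} follows.

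Since $\delta_1<1/n$, the same argument applies at the scale $\delta_1$ to the set of all edges of any convex lattice polygon inside $\Omega$. The segments of $\Theta_1$ lie in distinct edges of $\Omega$ or of the convex hull of its interior lattice points. (If that hull is a segment, it contains at most one of them.) This proves \eqref{eq:strip} for $i=1$.

Fix a smooth probability density supported in the unit disc, and let $\rho_i$ be its rescaling to radius $\delta_i$. For $1\le i\le i_*$ and $\theta\in\Theta_i$, put
\begin{gather*}
\chi_0=\rho_0*\ind_{\{\operatorname{dist}(\cdot,\Omega)\le\delta_0\}},\qquad
\chi_i=\rho_i*\ind_{\{\mathrm{depth}\ge2\delta_i\}},\\
\psi_\theta=\rho_i*\ind_{\{\operatorname{dist}(\cdot,\theta)\le5\delta_i\}}.
\end{gather*}
Let $\Psi_i:\ell^2\to\ell^2\otimes\mathbb C^{\Theta_i}$ be the column $(\psi_\theta)_{\theta\in\Theta_i}$. By convexity and \eqref{eq:strip}, $\chi_i$ and $\Psi_i$ are $(u,\delta)$-cutoffs for every $u$ and every $\delta\le\delta_i$. On the lattice we have $\psi_\theta=\ind_\theta$ for $\theta\in\Theta_1$, and
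\begin{equation}\label{eq:chi}
\chi_0=\ind_\Lambda,\qquad\chi_{i_*}=0,\qquad(\chi_0-\chi_i)^2\le\Psi_i^*\Psi_i.
\end{equation}
Also $G=\Psi_1^*\widehat G\Psi_1$, where $\widehat G=\Psi_1G\Psi_1^*$.

Regard all these operators as acting on
\[
\mathcal H=\ell^2\oplus\bigoplus_{i=1}^{i_*}\ell^2\otimes\mathbb C^{\Theta_i}.
\]
The odd letters are $H'$ and $G$. The even letters are the $\chi_i$, $\Psi_i$, $\Psi_i^*$, and all bounded sequences of convolutions on $\mathcal H$. Then $H=H'+G\in\A_1$.

We start with $\K=0$ and repeatedly enlarge $\K$ by a neutral element. Congruence modulo the current $\K$ is written $\equiv$. We will prove the following statement.
\begin{quote}
$(*)$ If $\K$ contains $\Psi_l$ for all $l<i$, then after finitely many such enlargements it contains $\Psi_i$.
\end{quote}
This suffices. Once $\K$ contains all the $\Psi_i$, it contains $G$. By \eqref{eq:chi} it also contains $\chi_0$, and hence $H'$. Then $\A_1\subset\K$, and Lemma \ref{lem:glue} contradicts \eqref{eq:contra}.

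Fix $i$ as in $(*)$, and write $\Psi=\Psi_i$, $\chi=\chi_{i-1}$ and $\delta=\delta_{i-1}$. By \eqref{eq:chi}, $\chi_l\equiv\chi$ for $l<i$, and $H'\equiv\chi H'\chi$. So every word is congruent to zero or to a \emph{reduced word} of the same parity. This means a product of convolutions and of the factors
\[
\chi_l\ \ (l\ge i-1),\qquad\Psi_l,\Psi_l^*\ \ (l\ge i),\qquad\chi H'\chi,\qquad G\ \ (\text{only if }i=1).
\]
For every $u$, Lemma \ref{lem:factor} gives
\begin{equation}\label{eq:tilde}
\chi H^\circ\chi=\chi\widetilde H\chi.
\end{equation}
Indeed, if $i\ge2$, then $\chi$ is supported at depth at least $\delta$. If $i=1$, all points of $\Omega^-$ have depth at least $\delta$. Consequently a reduced word without $G$ becomes $\delta$-regular when $H'$ is replaced by $H^\circ$. By \eqref{eq:Hprime}, this is a change of rank $O(m)$.

\medskip\noindent
\emph{Step 3: frequency windows.}
Put $a=\delta R^{-3}$, so that $\delta_i=aR^4$. Let $j_*$ be the least integer with $aR^{j_*}\ge n$. It does not depend on $k$. We work in stages $j=0,\dots,j_*$.

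At stage $0$ all directions form one \emph{class}. At stage $j\ge1$ the classes are $2\lceil R^j\rceil$ equal half-open arcs of the circle of directions $\R/\pi\Z$. For $\theta\in\Theta_i$ we write $\theta\in\omega$ if its direction is in the class $\omega$. Let $P_\omega$ be the projection onto these components of $\ell^2\otimes\mathbb C^{\Theta_i}$, and let $m_\omega$ be their number.

Let $I_\omega$ be a rectangle centred at $0$ with half-sides $aR^j$ and $a$, the first having a direction in $\omega$. Take $L_\nu,v_\nu$ for $I_\omega$ from Lemma \ref{lem:classical}(2). Let $\Pi_\omega$ be the convolution whose symbol is the indicator of
\[
\{\xi:\ L_\nu|\sin(\xi\cdot v_\nu)|\le1\ \text{ for }\nu=1,2\}.
\]
The map $\xi\mapsto(\xi\cdot v_1,\xi\cdot v_2)$ preserves Haar measure on the torus. So the normalized measure of this set is at most
\begin{equation}\label{eq:measure}
\min(1,1/L_1)\min(1,1/L_2)\le C/\#I_\omega.
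\end{equation}
If $L_\nu\ge1$, let $\Phi^\pm_{\omega,\nu}$ be the convolution with symbol $\min\{1,(\pm L_\nu\sin(\xi\cdot v_\nu))_+\}$. Otherwise let $\Phi^\pm_{\omega,\nu}=0$. Then
\begin{equation}\label{eq:cover}
\Phi^+_{\omega,\nu}\Phi^-_{\omega,\nu}=0,\qquad1-\Pi_\omega\le\sum_{\nu,\pm}\Phi^\pm_{\omega,\nu}.
\end{equation}
For $L\ge1$, the function $\min\{1,(L\sin x)_+\}$ has variation $2$ over a period, and its derivative has variation $O(L)$. Its $l$th Fourier coefficient is thus $O(\min(1/|l|,L/l^2))$ for $l\neq0$. Truncating at $|l|\le RL$ gives, in operator norm,
\begin{equation}\label{eq:expand}
\Phi^\pm_{\omega,\nu}=\sum_{v\in RI_\omega\cap\Z^2}c_vS_{\pm v}+O(1/R),\qquad\sum_v|c_v|\lessapprox1.
\end{equation}

Put $\Pi^{(j)}=\sum_\omega\Pi_\omega P_\omega$, summed over the classes of stage $j$, and $\Pi^{(-1)}=1$. The aim of stage $j$ is to enlarge $\K$ so that $\Psi\equiv\Pi^{(j)}\Psi$. We therefore fix $j$, write $\Pi=\Pi^{(j-1)}$, and assume
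\begin{equation}\label{eq:induct}
\Psi\equiv\Pi\Psi.
\end{equation}

\medskip\noindent
\emph{Step 4: thin sets.}
For $\theta\in\Theta_i$, let $Z_\theta$ be the set of lattice points in the support of $\psi_\theta$. Let $E_\theta$ be the coordinate projection onto $Z_\theta$ in the component $\theta$, and let $E=\sum_\theta E_\theta$. Then $\Psi=E\Psi$. For $v\in RI_\omega\cap\Z^2$, let $\Delta_v$ be the set of lattice points $x$ such that
\[
\|\psi(x\pm v)-\psi(x)\|>1/R
\]
for some sign and some $\psi$ among $\chi_l$ $(l\ge i-1)$ and $\Psi_l$ $(l\ge i)$. These functions have Lipschitz constant $O(1/\delta)$. At stage $0$ we have $|v|\le2\delta R^{-2}$, so $\Delta_v$ is empty.

Now let $j\ge1$. Let $\mu_\theta>0$ be the normalized measure of the set where the symbol of $\Pi$ in the component $\theta$ equals $1$. A \emph{$\theta$-box} is a rectangle with sides $O(\delta_iR^j)$ and $O(\delta_i)$, the first parallel to $\theta$. The rectangle $I$ attached to $\theta$ at stage $j-1$ contains a rectangle parallel to $\theta$ with sides comparable to $aR^{j-1}$ and $a$. So a $\theta$-box is covered by $O(R^9)$ translates of $I/2$. By Lemma \ref{lem:classical}(2) and \eqref{eq:measure},
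\begin{equation}\label{eq:box}
\text{a $\theta$-box contains }O(R^9/\mu_\theta)\text{ lattice points.}
\end{equation}

Call $\Delta\subset\Z^2$ \emph{$\theta$-thin} if every strip of width $12\delta_i$ parallel to $\theta$ contains $O(R^{14}/\mu_\theta)$ of its points. If $\Delta$ is $\theta$-thin and $B$ is $\delta$-regular, then
\begin{equation}\label{eq:HS}
\|\ind_\Delta B\Pi E_\theta\|_{\HS}^2\lessapprox R^{15}.
\end{equation}
Indeed, the nonzero columns of $\Pi E_\theta$ are the translates $S_yF$, $y\in Z_\theta$, of one vector $F$ with $\|F\|^2=\mu_\theta$. Split $Z_\theta$ among $O(R)$ strips of width $\delta$ parallel to $\theta$, and apply Lemma \ref{lem:spread} to each part.

Let $\theta\in\omega$. We need two kinds of $\theta$-thin sets.

(a) \emph{The union of the sets $Z_{\theta'}$ whose class is neither $\omega$ nor adjacent to $\omega$.} By \eqref{eq:strip}, a strip of width $12\delta_i$ parallel to $\theta$ meets $O(1)$ of these sets. The angle between $\theta$ and $\theta'$ is at least a constant times $R^{-j}$, so each intersection lies in a $\theta$-box. Now use \eqref{eq:box}.

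(b) \emph{The set $\Delta_v$, for $v\in RI_\omega\cap\Z^2$.} Let $v'$ be the component of $v$ along $\theta$. Then $|v'|\le2aR^{j+1}$ and $|v-v'|\le3aR$. Split a strip of width $12\delta_i$ parallel to $\theta$ into $O(R^4)$ strips of width $a$. Let $x\in\Delta_v$ lie in one of them, and let $x'$ be its projection to the midline. The Lipschitz bound gives, for one of the functions $\psi$,
\[
\|\psi(x'\pm v')-\psi(x')\|>1/R-O(R^{-2})>1/(2R).
\]
These boundedly many functions have total variation $O(1)$ on the midline. Hence the points $x'$ lie in $O(R)$ intervals of length $O(aR^{j+1})$. Altogether $O(R^5)$ $\theta$-boxes suffice, and we use \eqref{eq:box} again.

\medskip\noindent
\emph{Step 5: odd words exchange the windows.}
Fix $\nu\in\{1,2\}$ and a family $\mathcal F$ of pairwise nonadjacent classes. Put
\[
P=\sum_{\omega\in\mathcal F}P_\omega,\qquad\Phi^\pm=\sum_{\omega\in\mathcal F}\Phi^\pm_{\omega,\nu}P_\omega.
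\]
Let $U$ be a reduced word without $G$, possibly empty, and let $W=\Psi U\Psi^*$. Put $\varsigma=+$ if $U$ is even and $\varsigma=-$ if $U$ is odd. We claim that
\begin{equation}\label{eq:swap}
\big(\Phi^\pm WP-PW\Phi^{\pm\varsigma}\big)M\Psi\equiv0\qquad\text{for }M\in\{1,\Phi^+,\Phi^-\}.
\end{equation}
By \eqref{eq:induct}, $\Psi\equiv\Pi E\Psi$. So it is enough to show that
\begin{equation}\label{eq:target}
\big(\Phi^\pm WP-PW\Phi^{\pm\varsigma}\big)M\Pi E
\end{equation}
is negligible. Replace $H'$ by $H^\circ$ in $W$. This costs rank $O(m)$ and makes $W$ regular. Split \eqref{eq:target} into blocks according to the classes in $\mathcal F$.

Off-diagonal blocks occur only if $j\ge1$. Since $W$ begins with $\Psi$, the range of $(P-P_\omega)W$ is supported in the set (a). Apply \eqref{eq:HS} to each $\theta$ and sum. The off-diagonal part has squared Hilbert--Schmidt norm $\lessapprox mR^{15}$.

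For the diagonal block $\omega$, let $v\in RI_\omega\cap\Z^2$ be nonzero. For a factor $A$ of $W$, put $X=S_vAS_{-v}-A$ if $A$ is even, and $X=S_vAS_v-A$ if $A$ is odd. Then $X$ is regular, and
\begin{equation}\label{eq:letter}
\|(1-\ind_{\Delta_v})X(1-\ind_{\Delta_v})\|\lessapprox1/R.
\end{equation}
Indeed, $X=0$ for a convolution, and $X=\psi(\cdot-v)-\psi$ for a cutoff. For $A=\chi H^\circ\chi$, use \eqref{eq:tilde} with $u$ parallel to $v$. Then $S_v\widetilde HS_v=\widetilde H$ and $\|\widetilde H\|\lessapprox1$, and
\[
X=\big(\chi(\cdot-v)-\chi\big)\widetilde H\chi(\cdot+v)+\chi\widetilde H\big(\chi(\cdot+v)-\chi\big).
\]
This proves \eqref{eq:letter}, which also holds with $-v$ in place of $v$.

Move $S_v$ through $W$ one factor at a time. By \eqref{eq:letter}, $S_vW-WS_{\varsigma v}$ is the sum of an operator of norm $\lessapprox1/R$ and $O(1)$ operators $B_1\ind_{\Delta_v}B_2$ with $B_1,B_2$ regular. The latter vanish at stage $0$. At later stages we estimate them by (b) and \eqref{eq:HS}. Now sum over $v$ using \eqref{eq:expand}. The diagonal block $\omega$ becomes the sum of an operator of norm $\lessapprox1/R$ and one with squared Hilbert--Schmidt norm $\lessapprox m_\omega R^{15}$.

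The diagonal blocks act on mutually orthogonal spaces. Their direct sum therefore splits into a part of norm $o(1)$ and a part with squared Hilbert--Schmidt norm $\lessapprox mR^{15}$. Since $r=mR^{16}$, this proves \eqref{eq:swap}.

\medskip\noindent
\emph{Step 6: the letter $G$.}
Let $i=1$. If $2aR^j<1$, no $I_\omega$ contains a nonzero lattice point. Then $\Pi^{(j)}\Psi=\Psi$, and stage $j$ needs no enlargement. Since $aR^j$ is a fixed power of $n$, we may otherwise assume $2aR^j\ge1$ for all large $k$. Then $j\ge1$ and the classes have length $O(n^{-3})$. Nonparallel segments of $\Theta_1$ make an angle of at least $n^{-2}$, so the occupied classes are pairwise nonadjacent. We take all of them as $\mathcal F$. Then $P$ is the identity on $\ell^2\otimes\mathbb C^{\Theta_1}$. We show that \eqref{eq:swap} now holds for all reduced words.

The operator $\widehat G$ couples only parallel segments, so it commutes with each $P_\omega$. The nonzero blocks of $S_v\widehat GS_v-\widehat G$ have entries
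\[
\big(\psi_\theta(x-v)\psi_{\theta'}(y+v)-\psi_\theta(x)\psi_{\theta'}(y)\big)h(x+y).
\]
For $v\in RI_\omega\cap\Z^2$, let $D_v$ be the coordinate projection onto the pairs $(x,\theta)$ with $\theta\in\omega$ and $\psi_\theta(x\pm v)\ne\psi_\theta(x)$ for some sign. Then
\[
(1-D_v)P_\omega(S_v\widehat GS_v-\widehat G)(1-D_v)=0.
\]
These points $x$ lie in $\Delta_v$ and within $3aR$ of the line of $\theta$. By (b), $\|D_v\Pi\|^2_{\HS}=O(m_\omega R^{14})$. Since $\|\widehat G\|\le4$, it follows that
\[
\|\Pi P_\omega(S_v\widehat G-\widehat GS_{-v})\Pi\|^2_{\HS}=O(m_\omega R^{14}).
\]
By \eqref{eq:expand}, $\Pi(\Phi^\pm\widehat G-\widehat G\Phi^\mp)\Pi$ is negligible. Now $\Pi$ commutes with $\Phi^\pm$, and $\widehat G\equiv\Pi\widehat G\Pi$ by \eqref{eq:induct}. Hence
\begin{equation}\label{eq:G}
\Phi^\pm\widehat G\equiv\widehat G\Phi^\mp.
\end{equation}
For any reduced word $U$, we can write $\Psi U\Psi^*=W_0\widehat GW_1\cdots\widehat GW_l$ with $W_0,\dots,W_l$ as in Step 5. Since $\widehat G$ begins with $\Psi$, we can move $\Phi^\pm$ through this product by \eqref{eq:swap} and \eqref{eq:G} in turn. This gives \eqref{eq:swap} for $U$.

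\medskip\noindent
\emph{Step 7: proof of $(*)$.}
Let $b=\Psi^*\Phi^\pm\Psi$, which is even and positive. For every odd reduced word $U$, \eqref{eq:swap} and \eqref{eq:cover} give
\[
bUb=\Psi^*\Phi^\pm WP\,\Phi^\pm\Psi\equiv\Psi^*PW\Phi^\mp\Phi^\pm\Psi=0.
\]
So $b$ is neutral modulo $\K$, and it stays neutral when $\K$ grows.

If $i=1$, use the family $\mathcal F$ of Step 6. If $i\ge2$, use the single class at stage $0$, and the two families of alternate classes at later stages. With both signs and both values of $\nu$, we get at most eight neutral elements. Add them to $\K$. By \eqref{eq:cover}, their sum dominates $\Psi^*(1-\Pi^{(j)})\Psi$. Hence $\Psi\equiv\Pi^{(j)}\Psi$, which completes stage $j$.

After the last stage, $\Psi\equiv\Pi^{(j_*)}\Psi$. Apply \eqref{eq:box} with $j=j_*+1$. Each $Z_\theta$ then lies in one $\theta$-box, so
\[
\|\Pi^{(j_*)}\Psi\|_{\HS}^2\le\sum_{\theta\in\Theta_i}\mu_\theta\,\#Z_\theta=O(mR^9).
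\]
Thus $\Pi^{(j_*)}\Psi$ is negligible and $\Psi\in\K$. This proves $(*)$ and the theorem.
\end{proof}

\begin{corollary}\label{cor:inertia}
Let $\Omega$ be a centrally symmetric convex lattice polygon and let $\kappa\ge3$. Let $s(\Omega,\kappa)$ be the maximum of $|n^+(YT)-n^-(YT)|$ over the real Toeplitz matrices $T$ on $\Lambda$ with spectral condition number at most $\kappa$. For every $\varepsilon>0$,
\[
m\le s(\Omega,\kappa)\le C(\varepsilon,\kappa)\,mN^\varepsilon\le C'(\varepsilon,\kappa)\,N^{1/3+\varepsilon}.
\]
If $\Lambda=\{x\in\Z^2:|x|\le\varrho\}$ and $\kappa$ is fixed, then $s(\Omega,\kappa)=\varrho^{2/3+o(1)}=N^{1/3+o(1)}$ as $\varrho\to\infty$.
\end{corollary}

\begin{proof}
The lower bound is the first part of Theorem \ref{thm:main}. For the upper bound, apply the second part to $YT/\|T\|$ with $t=0$ and $\eta=1/(2\kappa)$. Andrews' theorem \cite{An} states that $m\le C(\operatorname{area}\Omega)^{1/3}$, and the area is at most $N$. Balog and B\'ar\'any \cite{BB} proved that $m$ has exact order $\varrho^{2/3}$ for the disc.
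\end{proof}

Without any assumption on the condition number, Theorem \ref{thm:main} gives
\[
|n^+(H)-n^-(H)|\le\#\{j:\sigma_j(H)\le\eta\|H\|\}+C(\varepsilon,\eta)\,mN^\varepsilon
\]
for every real Hankel matrix on a convex lattice polygon. The first term counts small singular values, which is the quantity controlled by the sparse vanishing hypothesis of \cite{HMS}. The second term does not depend on the entries.

\begin{remark}
The second part of the theorem also holds after Toeplitz preconditioning with a generating function $1\le g\le\kappa$, with a constant depending on $\varepsilon$, $\eta$ and $\kappa$. Indeed, $T[g]=\chi_0A\chi_0$ for a bounded convolution $A$. By the continuous functional calculus, $T[g]^{-1/2}HT[g]^{-1/2}$ lies in $\A_1$, and Lemma \ref{lem:glue} applies to it.
\end{remark}

\section{Examples}

The matrix $YT=Y+2\Gamma$ is the planar form of the corner effect observed in \cite{HMS}. Hankel kernels placed near extreme points are also the basis of the counterexamples in \cite{BrP,Ba}. Table \ref{tab:inertia} lists the exact inertia of this matrix, obtained from \eqref{eq:example}. The first two index sets have the same size but different numbers of vertices.

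\begin{table}[!htb]
\caption{Inertia of $Y+2\Gamma$. The condition number is $3$ in each case.}
\label{tab:inertia}
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
Index set & $N$ & $m$ & $n^+$ & $n^-$\\\hline
$9\times9$ square & 81 & 4 & 43 & 38\\
disc of radius $5$ & 81 & 12 & 47 & 34\\
disc of radius $10$ & 317 & 20 & 169 & 148\\\hline
\end{tabular}
\end{center}
\end{table}

The factor $N^\varepsilon$ in Theorem \ref{thm:main} cannot be replaced by a constant. On a square, take $H=\pi^{-2}A\otimes A$, where $A$ is a finite Hilbert matrix. Then $m=4$, $\|H\|\le1$ and $n^-(H)=0$. The infinite Hilbert matrix is not compact, so for small fixed $\eta$ the number $n^+(H,\eta)$ tends to infinity with $N$.

\section{Conclusions}

On a convex lattice polygon, the approximate symmetry of the spectrum of a real Hankel matrix needs no generating function. At a fixed accuracy relative to the norm, the number of exceptions is at most the number of vertices times $O(N^\varepsilon)$, and each vertex can produce one. For centrally symmetric polygons, the same law gives the largest imbalance in the inertia of symmetrized Toeplitz matrices under a fixed bound $\kappa\ge3$ on the condition number.

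Our proof does not give explicit constants, and it does not determine the best factor in place of $N^\varepsilon$. It is also restricted to the plane, because Lemma \ref{lem:spread} uses the ordering of points along a line. The vertex example works in every dimension $d$, and by \cite{BL} it gives an imbalance of order $N^{(d-1)/(d+1)}$ on balls. We do not prove a matching upper bound for $d\ge3$.

\end{document}
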